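# Conditional Products of Finite Type for Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dawid and Studený showed that graphical separation cannot be derived from a conditional product whose objects are the undirected graphs, or the directed acyclic graphs, themselves. We ask whether richer objects help, when the index set is infinite but the number of objects on a domain is bounded in terms of its size. For directed acyclic graphs they do: one such product, defined on all compatible pairs, yields every DAG-model. For undirected graphs we find an exact threshold. A class closed under isomorphism and induced subgraphs admits such a product, possibly partial, if and only if it contains no subdivision of $K_{2,t}$ for some $t$. If the class is also closed under subgraphs, the product can then be defined on all compatible pairs. We also show that the marginals of DAG-models form a class of semi-graphoids carrying a partial conditional product.

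**Key words:** Conditional product, Graphical model, Meta Markov model, Semi-graphoid, Theta graph.

## 1 MOTIVATION

Dawid and Studený (1999), cited below as DS, derive conditional independence from two operations on abstract objects: projection and conditional product. Their Consequences 5.1 and 5.2 say that graphs cannot serve as the objects if the usual separation criteria are to be recovered. Undirected graphs have no suitable product, and directed acyclic graphs do not even have a suitable projection. Their remedy is to pass to probability distributions, which replaces finitely many objects on each domain by a continuum.

There is much room between these two choices. One could add new kinds of edges, hyperedges or labels, or use matroids or semi-graphoids. All such frameworks are of *finite type*: the number of objects on $n$ nodes is bounded in terms of $n$. We determine how far the two negative results extend to this setting. Call a product *total* if it is defined on all compatible pairs.

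1. The undirected result extends to every framework of finite type, and even to every framework with boundedly many objects on three nodes (Proposition 3.1).
2. For classes closed under induced subgraphs, large subdivisions of $K_{2,t}$ are the only obstruction. For classes closed under subgraphs, they are the only obstruction to a total product (Consequence 3.1).
3. The directed result does not extend. A total product of finite type yields all DAG-models (Proposition 4.1).

Thus the directed obstruction can be removed by finite means, while the undirected one cannot. In §4.2 we also address the last question of DS, which asks for classes of semi-graphoids carrying a conditional product.

The ancestral graphs of Richardson and Spirtes (2002) supply the projection that directed acyclic graphs lack. Flori and Fritz (2016) generalize conditional products and give metric and topological examples. Boege, Bolt and Studený (2025) study when an independence model can be glued to a copy of itself, without requiring a canonical result. To our knowledge, none of 1–3 has appeared before. Borrowed techniques are credited where they are used.

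## 2 CONDITIONAL PRODUCTS

In this Section we recall the axioms and give two ways of satisfying them.

### 2.1 AXIOMS AND FINITE TYPE

The index set is $N=\{1,2,\dots\}$, and juxtaposition of sets denotes union. Each object $\phi\in\Upsilon$ has a finite domain $d(\phi)\subseteq N$, and a projection $\phi^E\in\Upsilon$ for each finite $E\subseteq N$. Axioms P1–P3 of DS are
$$d(\phi^E)=d(\phi)\cap E,\qquad (\phi^E)^F=\phi^{E\cap F},\qquad \phi^{d(\phi)}=\phi .$$
Objects $\phi,\psi$ are *compatible* if $\phi^{d(\psi)}=\psi^{d(\phi)}$. The product $\otimes$ is defined on some of the compatible pairs. In T1, T2, T4 and T5 it is assumed that $\phi\otimes\psi$ is defined, and an equation includes the claim that its terms are defined.

**T1** $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$.

**T2** $\phi\otimes\psi=\psi\otimes\phi$.

**T3** $\phi\otimes\phi^E=\phi$.

**T4** $(\phi\otimes\psi)^E=\phi\otimes\psi^E$ if $d(\phi)\subseteq E$.

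**T5** $\phi\otimes\psi=(\phi\otimes\psi^E)\otimes\psi$ if $d(\phi)\cap d(\psi)\subseteq E$.

**T6** If $d(\phi)\cap d(\psi)\subseteq E$ and $(\phi\otimes\psi^E)\otimes\psi$ is defined, then so is $\phi\otimes\psi$.

We call such a system a *framework*. For pairwise disjoint $A,B,C$, the statement $A\perp\!\!\!\perp B\mid C\,[\phi]$ means $\phi^{ABC}=\phi^{AC}\otimes\phi^{BC}$.

DS prove (Observation 2.1 and Proposition 2.1 there) that $\phi\otimes\psi$ projects onto $\phi$ and $\psi$, and that the statements true of an object form a *semi-graphoid*. That is, $A\perp\!\!\!\perp\emptyset\mid C$ always holds, the relation is symmetric in $A$ and $B$, and
$$A\perp\!\!\!\perp BD\mid C\iff A\perp\!\!\!\perp D\mid C\ \text{ and }\ A\perp\!\!\!\perp B\mid CD. \tag{1}$$

A framework is of *finite type* if there is $f:\mathbb N\to\mathbb N$ such that every $n$-element domain carries at most $f(n)$ objects.

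Graphs are finite, with nodes in $N$, and classes of graphs are closed under isomorphism. An object $\phi$ *realizes* a graph $G$ with nodeset $d(\phi)$ if, for all pairwise disjoint $A,B,C\subseteq d(\phi)$, we have $A\perp\!\!\!\perp B\mid C\,[\phi]$ exactly when $C$ separates $A$ from $B$ in $G$. For directed acyclic graphs, separation means d-separation. A framework realizes a class if each member is realized by one of its objects.

### 2.2 TWO CONSTRUCTIONS

**Lemma 2.1** *Let $\Upsilon$ have a projection obeying P1–P3. Suppose each object is assigned a semi-graphoid on its domain, in such a way that projection corresponds to restriction. Suppose also that any two objects with domain $ABC$ which satisfy $A\perp\!\!\!\perp B\mid C$, and have the same projections onto $AC$ and $BC$, are equal. Then $\Upsilon$ has a product obeying T1–T6 which yields the assigned semi-graphoids.*

**Proof:** For $d(\phi)=AC$ and $d(\psi)=BC$, let $\phi\otimes\psi$ be the object on $ABC$ that projects onto $\phi$ and $\psi$ and satisfies $A\perp\!\!\!\perp B\mid C$, if there is one. This yields the assigned semi-graphoids, and T1–T3 are immediate.

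In T4–T6 write $d(\phi)=AC$, $d(\psi)=BCD$ and $E\cap d(\psi)=CD$, with $A,B,C,D$ disjoint. If $\tau=\phi\otimes\psi$, then (1) gives $\tau^{ACD}=\phi\otimes\psi^{CD}$ and $\tau=\tau^{ACD}\otimes\psi$. These are T4 and T5. The converse implication in (1) gives T6. □

The second construction starts from a total framework $\Upsilon$. The objects of $\mathcal P(\Upsilon)$ are the non-empty sets of objects of $\Upsilon$ with a common domain. Put
$$S^E=\{s^E:s\in S\},\qquad S\otimes T=\{s\otimes t: s\in S,\ t\in T,\ s,t\text{ compatible}\},$$
the latter for compatible $S,T$. This abstracts the meta Markov combination of Dawid and Lauritzen (1993), as the conclusion of DS suggests.

**Lemma 2.2** *$\mathcal P(\Upsilon)$ is a total framework, and is of finite type if $\Upsilon$ is. Moreover, $A\perp\!\!\!\perp B\mid C\,[S]$ holds if and only if:*

*(a) $A\perp\!\!\!\perp B\mid C\,[s]$ for every $s\in S$; and*

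*(b) whenever $s,s'\in S$ agree on $C$, some member of $S$ agrees with $s$ on $AC$ and with $s'$ on $BC$.*

**Proof:** T1–T3 hold member by member. Let $d(S)\cap d(T)\subseteq E$. Then $s$ is compatible with $t$ exactly when it is compatible with $t^E$, and likewise for $S$ and $T$. This gives T4 and T6.

If $S,T$ are compatible, every $t\in T$ has a compatible partner in $S$, so $S\otimes T^E$ is compatible with $T$. A member $s\otimes t_1^E$ of $S\otimes T^E$ is compatible with $t\in T$ exactly when $t_1^E=t^E$, and their product is then $s\otimes t$. This gives T5.

Finally, (a) says that $S^{ABC}\subseteq S^{AC}\otimes S^{BC}$. Given (a), condition (b) is the reverse inclusion. □

## 3 UNDIRECTED GRAPHS

A *$t$-theta* consists of two non-adjacent nodes, its ends, joined by $t$ paths with disjoint interiors, and has no further edges. Thus it is a subdivision of $K_{2,t}$.

### 3.1 A LOWER BOUND

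We use the infinite Ramsey theorem and the lemma of Higman (1952): in any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one.

**Proposition 3.1** *Let a class of graphs contain an $m$-theta for every $m$. In any framework realizing it, total or not, the number of objects on a three-element domain is unbounded.*

**Proof:** Suppose each domain $\{1,2,a\}$ carries at most $q$ objects, and label them with distinct numbers from $\{1,\dots,q\}$.

For each finite non-empty $M\subseteq N\setminus\{1,2\}$, choose an $|M|$-theta in the class with ends $1,2$ and with one node of $M$ on each path. Let $\phi_M$ realize it. Listing the labels of $\phi_M^{\{1,2,a\}}$, for $a\in M$ in increasing order, gives a word of length $|M|$.

By Ramsey's theorem there are infinite sets $N_1\supseteq N_2\supseteq\cdots$ such that all $m$-element subsets of $N_m$ give the same word $w_m$. By Higman's lemma, $w_m$ is a subsequence of $w_n$ for some $m<n$. Take an $n$-element set $M'\subseteq N_n$, and let $M\subset M'$ occupy the positions of this subsequence. Since $M\subseteq N_m$,
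$$\phi_M^{\{1,2,a\}}=\phi_{M'}^{\{1,2,a\}}\quad\text{for all }a\in M. \tag{2}$$

In both thetas, $\{1,2\}$ separates each $a\in M$ from the rest of $M$. Hence the projections of $\phi_M$ and $\phi_{M'}$ onto $\{1,2\}\cup M$ are both the iterated product of the objects in (2), and so are equal. But $M$ separates $1$ from $2$ in the first theta and not in the second, a contradiction. □

No symmetry under renaming of nodes was assumed, and the projection of a realizing object need not represent a graph. So the bound applies, whatever the operations, to mixed graphs and hypergraphs with labels from a fixed finite set, to matroids, and to relations over state spaces of bounded size.

### 3.2 PARTIAL PRODUCTS

**Proposition 3.2** *For each $t\ge2$, a framework of finite type realizes all graphs with no induced $t$-theta.*

**Proof:** Let $G$ be such a graph and $E$ a set of its nodes. For each $X\subseteq E$ which is not complete in $G$, let $\mu_E(X)$ be the number of components of $G-E$ whose set of neighbours is exactly $X$. The objects are the pairs
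$$G\langle E\rangle=(G[E],\mu_E),$$
with domain $E$, where $G[E]$ is the induced subgraph.

We have $\mu_E(X)<t$. Otherwise, take non-adjacent $u,v\in X$ and a shortest $u$–$v$ path through each of $t$ components; these form an induced $t$-theta. So $n$ nodes carry at most $2^{n^2}t^{2^n}$ objects.

Let $\bar G$ be obtained from $G[E]$ by making complete every $X$ with $\mu_E(X)>0$. Two nodes are adjacent in $\bar G$ exactly when $G$ joins them by a path with no inner node in $E$. Hence $G\langle E\rangle$ determines separation in $G$ among subsets of $E$, and we assign it this semi-graphoid.

It also determines $G\langle F\rangle$ for $F\subseteq E$. Indeed, the components of $G-F$ that meet $E$ correspond to the components of $\bar G-F$, with the same neighbours. The others are the components of $G-E$ whose neighbours all lie in $F$. So projection is well defined, and it obeys P1–P3.

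Now let $C$ separate $A$ from $B$. We recover $G\langle ABC\rangle$ from its projections onto $AC$ and $BC$. The graph $G[ABC]$ is the union of $G[AC]$ and $G[BC]$. If $X$ meets both $A$ and $B$, then $\mu_{ABC}(X)=0$. If $X\subseteq AC$ meets $A$, then $\mu_{ABC}(X)=\mu_{AC}(X)$, because a component of $G-AC$ with a neighbour in $A$ misses $B$. The case where $X\subseteq BC$ meets $B$ is symmetric. For $X\subseteq C$,
$$\mu_{ABC}(X)=\mu_{AC}(X)+\mu_{BC}(X)-\mu_C(X),$$
because every component of $G-C$ misses $A$ or misses $B$. Lemma 2.1 now applies. □

### 3.3 TOTAL PRODUCTS

The last formula can give negative values on compatible pairs, so a total product needs different objects. We use sets of preorders.

#### 3.3.1 Preorders

Fix $w$. An object of $\mathcal O_w$ with domain $E$ is a preorder on $E\times\{0,\dots,w\}$. Projection is restriction, and the product of two compatible objects is the transitive closure of their union.

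Consider a shortest chain between two points in this union. No two consecutive steps belong to the same factor, while a step between two common points belongs to both. So the chain either has at most one step, or has two steps and passes from a point of one factor only, through a common point, to a point of the other factor only.

It follows that the product restricts to its factors, and that T3 and T4 hold. Both sides of T5 are the transitive closure of the same union, and T1, T2 and T6 are clear. Thus $\mathcal O_w$ is a total framework of finite type, analogous to the metric example of Flori and Fritz (2016). In it, $A\perp\!\!\!\perp B\mid C$ says that whenever a point over $A$ and a point over $B$ are related, some point over $C$ lies between them.

#### 3.3.2 Gates

Each node $x$ will record the positions of a bounded set $W(x)$ of nodes, its *gates*. The following lemma, proved in Appendix A, is the main combinatorial step.

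**Lemma 3.1** *For each $t\ge2$ there is $w$ with the following property. Every graph with nodeset $V$ and no $t$-theta as a subgraph has sets $W(x)\subseteq V$, $x\in V$, such that:*

**G1** *$x\in W(x)$ and $|W(x)|\le w$.*

**G2** *For each $z\in V$, the set $\{x:z\in W(x)\}$ is connected.*

**G3** *Every path with ends $u,v$ and at least one inner node has an inner node in $W(u)\cup W(v)$.*

**Proposition 3.3** *With $w$ as in Lemma 3.1, the total framework $\mathcal P(\mathcal O_w)$, which is of finite type, realizes every graph with no $t$-theta as a subgraph.*

**Proof:** Let $G$ be such a graph, with nodeset $V$. List each $W(x)$ as $x_1,\dots,x_w$, allowing repetitions.

Let $K$ range over the acyclic directed graphs on $V$ obtained by orienting some edges of $G$ and deleting the others. Write $x\le_K y$ if $K$ has a directed path, possibly trivial, from $x$ to $y$. Define a preorder $s_K$ on $V\times\{0,\dots,w\}$ by
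$$(x,0)\le(y,0)\iff x\le_K y,\qquad (x,i)\le(y,j)\iff x_i\le_K y_j\quad(i,j\ge1),$$
with no other relations. We show that the set $S$ of all $s_K$ realizes $G$.

Suppose some path from $a\in A$ to $b\in B$ avoids $C$. Let $K$ be this path, directed from $a$ to $b$. Then $(a,0)\le(b,0)$ in $s_K$, and no point over $C$ lies between them. So Lemma 2.2(a) fails.

Suppose now that $C$ separates $A$ from $B$. By (1) and symmetry we may enlarge $A$ and $B$, and assume that $ABC=V$ and that no edge joins $A$ to $B$. Put $C^*=\bigcup_{c\in C}W(c)\supseteq C$. If a node $z\in B$ is a gate of a node of $A$, then the connected set in G2 meets both $A$ and $B$, and hence meets $C$. This and the symmetric argument give
$$W(x)\subseteq AC^*\ \text{ for }x\in AC,\qquad W(x)\subseteq BC^*\ \text{ for }x\in BC. \tag{3}$$
Every path between $A$ and $B$ meets $C$, and every path between $AC^*$ and $BC^*$ meets $C^*$. With (3), this proves Lemma 2.2(a).

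For (b), let $s_K$ and $s_{K'}$ agree on $C$. Then $\le_K$ and $\le_{K'}$ restrict to the same partial order $\preceq$ on $C^*$. Let $J$ consist of the arrows of $K$ within $AC$ and the arrows of $K'$ within $BC$.

A directed walk with no inner node in $C$ cannot meet both $A$ and $B$. So such a walk in $J$ is a walk in $K$ or in $K'$. Moreover, if such a walk has an end in $A$, then it lies in $J$ exactly when it lies in $K$. The same holds for $B$ and $K'$.

*$J$ is acyclic.* A directed cycle avoiding $C$ would lie in $K$ or in $K'$. A directed cycle meeting $C$ splits at its nodes in $C$ into walks, each of which strictly increases $\preceq$. Both are impossible.

*The order $\preceq$ is contained in $\le_J$.* It suffices to treat $p\prec q$ with no element of $C^*$ strictly between them. Both $K$ and $K'$ contain a directed path from $p$ to $q$, and neither path has an inner node in $C^*$. If $p$ or $q$ is in $A$, the first path lies in $J$. If $p$ or $q$ is in $B$, the second does. Otherwise $p,q\in C$, so $W(p)\cup W(q)\subseteq C^*$. By G3 each path is then a single arrow within $C$, and lies in $J$.

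*The orders $\le_J$ and $\le_K$ agree on $AC^*$.* Take a directed path of $J$ or of $K$ with ends in $AC^*$, and cut it at its nodes in $C^*$. A piece with an end in $A$ lies in both graphs. Any other piece has both ends in $C^*$. These ends are related by $\preceq$, and hence by both orders.

By (3), $s_J$ agrees with $s_K$ on $AC$. Symmetrically, it agrees with $s_{K'}$ on $BC$. This proves (b). □

A class closed under induced subgraphs which contains a $t$-theta also contains an $m$-theta for every $m\le t$. Propositions 3.1–3.3 therefore give:

**Consequence 3.1** *Let $\mathcal G$ be a class of undirected graphs closed under induced subgraphs. Then $\mathcal G$ is realized by a framework of finite type if and only if, for some $t$, it contains no $t$-theta. If $\mathcal G$ is closed under subgraphs, the same condition is necessary and sufficient for realization by a total framework of finite type.*

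For example, outerplanar graphs, and graphs of any fixed maximum degree, are realized by total frameworks of finite type. Planar graphs and series-parallel graphs are realized by no framework of finite type.

## 4 DIRECTED ACYCLIC GRAPHS

Recall that $C$ d-separates $A$ from $B$ if no path between them is *active*. A path is active if its non-colliders lie outside $C$ and each collider has a directed path, possibly trivial, to $C$. Equivalently, $C$ separates $A$ from $B$ in the moral graph of the ancestors of $ABC$ (Lauritzen *et al.* 1990). Every node counts as its own ancestor.

### 4.1 A TOTAL PRODUCT

Let the objects of $\mathcal L$ with domain $E$ be the linear subspaces of $\mathbb F_2^E$, with coordinate projection. The product of compatible $L,L'$ is the set of vectors that project into both. These are the set-theoretic operations of DS, §4, and they preserve linearity. So $\mathcal L$ is a total framework, with at most $2^{n^2}$ objects on $n$ nodes. In it, $A\perp\!\!\!\perp B\mid C$ says that for each value of $x_C$ the possible pairs $(x_A,x_B)$ form a Cartesian product.

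**Proposition 4.1** *The total framework $\mathcal P(\mathcal L)$, which has at most $2^{2^{n^2}}$ objects on $n$ nodes, realizes every directed acyclic graph.*

**Proof:** Let $H$ be such a graph. A *rule* at a node $v$ either leaves $x_v$ free, or imposes $x_v=\sum_{p\in P}x_p$ for some set $P$ of parents of $v$, possibly empty. A choice $\rho$ of one rule at each node has a solution space $L_\rho$. Let $S$ be the set of all $L_\rho$.

Order the nodes so that parents precede their children. Any solution of the rules on an initial segment extends to a full solution. Fix $v$, let $C$ be its set of parents, and let $B$ be the set of its other predecessors.

Each $L_\rho$ satisfies $\{v\}\perp\!\!\!\perp B\mid C$, since the rule at $v$ involves only $x_v$ and $x_C$. Suppose $L_\rho$ and $L_{\rho'}$ agree on $C$, and use the rule of $\rho$ at $v$ and the rules of $\rho'$ elsewhere. The resulting space agrees with $L_\rho$ on $\{v\}\cup C$ and with $L_{\rho'}$ on $BC$. By Lemma 2.2, $\{v\}\perp\!\!\!\perp B\mid C\,[S]$.

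A semi-graphoid containing these statements for all $v$ contains every d-separation statement of $H$ (Verma and Pearl 1990; Lauritzen *et al.* 1990). So all such statements hold in $S$.

For the converse we adapt the construction of Geiger and Pearl (1990). Let $\pi$ be a path from $a\in A$ to $b\in B$ which is active given $C$. For each collider $q$, let $\delta_q$ be a directed path from $q$ that meets $C$ exactly in its last node. Choose these data with the fewest colliders and, subject to that, the least total length of the $\delta_q$.

Suppose $\delta_q$ returns to $\pi$, for the first time at $r$. Replace the section of $\pi$ between $q$ and $r$ by that of $\delta_q$. The new path is active and $q$ is no longer a collider. The only possible new collider is $r$, for which a proper tail of $\delta_q$ serves. This contradicts minimality.

Suppose next that $\delta_q$ meets $\delta_{q'}$, for the first time at $r$, where $q\ne q'$. Replacing the section between $q$ and $q'$ by $q\to\cdots\to r\leftarrow\cdots\leftarrow q'$ gives an active path with fewer colliders, which is again impossible.

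Hence $\pi$ and the $\delta_q$ form a tree. Leave its sources free, make each of its other nodes the sum of its parents in the tree, and set all remaining nodes to zero. Along $\pi$, the sources $s_0,\dots,s_k$ alternate with the colliders $q_1,\dots,q_k$. We have $x_a=x_{s_0}$ and $x_b=x_{s_k}$. The last node of $\delta_{q_i}$ has value $x_{s_{i-1}}+x_{s_i}$, and all other nodes of $C$ are zero.

Given $x_C=0$, the possible values of $(x_a,x_b)$ are therefore exactly $(0,0)$ and $(1,1)$. So Lemma 2.2(a) fails. □

### 4.2 SEMI-GRAPHOIDS AS OBJECTS

If a partial product is enough, the objects can be semi-graphoids. A *marginal DAG-model* over $E$ is the restriction to $E$ of the d-separation statements of a directed acyclic graph on a superset of $E$. Call $x,y\in F$ *separable in $F$* if some subset of $F\setminus\{x,y\}$ separates them. We use two known facts.

(i) Nodes $x,y\in F$ are not separable in $F$ exactly when they are joined by an *$F$-inducing path*: one whose inner nodes in $F$ are colliders, and whose colliders are ancestors of $x$ or $y$ (Spirtes, Glymour and Scheines 2000, Chapter 6). Every node of such a path is an ancestor of $x$ or $y$.

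(ii) Two marginal DAG-models over $E$ are equal if they have the same separable pairs, and each such pair has a set separating it in both. Indeed, they are models of maximal ancestral graphs (Richardson and Spirtes 2002). Two such graphs are equivalent if they share their adjacencies, unshielded colliders, and colliders on common discriminating paths. In both cases the node in question is a collider exactly when it lies outside a set separating the ends (see Ali, Richardson and Spirtes 2009).

Arguments of the kind below are used in structure learning; see Xie and Geng (2008) and, for hidden nodes, Li *et al.* (2026). We claim no novelty for the decomposition itself.

**Proposition 4.2** *The marginal DAG-models, with restriction as projection, carry a partial conditional product under which the statements true of each model are its own members.*

**Proof:** Let $C$ d-separate $A$ from $B$, and put $E=ABC$. No walk from $A$ to $B$ through ancestors of $E$ visits $C$ only at colliders, since skipping those visits would give a walk in the moral graph avoiding $C$.

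Let a path between $x,y\in AC$ be $AC$-inducing but not $E$-inducing. It meets $B$, so by the previous remark it misses $A$, and $x,y\in C$.

Suppose a second path between $x$ and $y$ is $BC$-inducing but not $E$-inducing, so that it meets $A$. Name the ends so that $y$ is not an ancestor of $x$. By acyclicity both paths have an arrowhead at $y$. Joining them at $y$ gives a walk of the excluded kind.

By (i) and symmetry, every pair separable in $E$ is therefore separable in $AC$, or separable in $BC$, or has one node in $A$ and one in $B$. In the last case $C$ separates it. So the two projections determine the separable pairs, together with a separating set for each. Now apply (ii) and Lemma 2.1. □

This product is not total. The models of $c\to a\to c'$ and $c\to b\to c'$ are compatible. In any common extension, a collider-free path from $c$ to $c'$ passes through both $a$ and $b$, so $\{c,c'\}$ does not separate them.

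## 5 CONCLUSION

Within frameworks of finite type, the negative result of DS for directed acyclic graphs disappears. Their result for undirected graphs persists, and for classes closed under induced subgraphs it is caused exactly by thetas with arbitrarily many paths. We leave two questions open.

1. Can the product in Proposition 3.2 be made total? Proposition 3.3 excludes thetas as subgraphs, which is a stronger hypothesis. For $t=2$ the answer is yes by Proposition 4.1, since the graphs concerned are chordal and their models are DAG-models.
2. Must a total framework realizing all directed acyclic graphs have doubly exponentially many objects on $n$ nodes?

## A PROOF OF LEMMA 3.1

Step 1 is a variant of the bound on $\infty$-admissibility in Weißauer (2019). The use of connected sets of bounded overlap, kept sparse by spreading them over alternative routes, follows the guidance systems of Bojańczyk and Pilipczuk (2016). Their graphs have bounded treewidth, which ours need not.

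Let $\Gamma$ be obtained from the given graph $G$ by subdividing each edge once. Two nodes of $V$ are non-adjacent in $\Gamma$, and are joined there by at most $t$ internally disjoint paths. By Menger's theorem, at most $t$ other nodes separate them. For a set $R$ of nodes of $\Gamma$, let $\partial R$ be its set of neighbours outside $R$. Put
$$h=2t^2,\qquad r=h3^h,\qquad \lambda=(h+1)!\,(r+1).$$

**Step 1: an ordering.** We claim that every non-empty $X\subseteq V$ contains a node $u$ separated from $X\setminus\{u\}$ by at most $h$ nodes of $\Gamma$ outside $X$.

Choose a minimal set $R$ with $R\cap X\neq\emptyset$ and $|\partial R|\le2t$. One exists, since the whole nodeset qualifies. Suppose $R\cap X$ contains distinct $u,v$. Partition the nodes into $U\ni u$, $T$ and $U'\ni v$, with $|T|\le t$ and no edge between $U$ and $U'$. By symmetry assume $|U\cap\partial R|\le t$. Then $\partial(R\cap U)\subseteq T\cup(U\cap\partial R)$, contradicting minimality. So $R\cap X=\{u\}$.

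Now take $\partial R$, and replace each $v\in X\cap\partial R$ by the part lying in $R$ of a $u$–$v$ separator of size at most $t$. The resulting set has at most $h$ nodes and misses $X$. It meets every path from $u$ that leaves $R$, which proves the claim.

Applying the claim repeatedly, order $V$ as $u_1,\dots,u_n$ so that each $u_i$ is separated from its predecessors by at most $h$ nodes outside $\{u_1,\dots,u_i\}$.

**Step 2: canonical separators.** An *$i$-cut* is a map $f$ from the nodes of $\Gamma$ to $\{0,1,2\}$ such that $f(u_i)=0$, $f(u_j)=2$ for $j<i$, and no edge joins the values $0$ and $2$. Fix a numbering $\nu$ of the nodes. The *cost* of $f$ is
$$\Big(|f^{-1}(1)|,\ |f^{-1}(0)|,\ \sum_x3^{\nu(x)}f(x)\Big),$$
ordered lexicographically. The cost is additive over nodes and determines $f$.

Let $f_i$ be the cheapest $i$-cut, and put $R_i=f_i^{-1}(0)$ and $Z_i=f_i^{-1}(1)$. Then $|Z_i|\le h$ and $\partial R_i\subseteq Z_i$. By minimality $R_i$ is connected. Neither $R_i$ nor $Z_i$ contains a node $u_j$ with $j<i$. We need two further properties.

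*(A) $R_i$ contains at most $r$ nodes of $Z_1\cup\dots\cup Z_{i-1}$.*

Suppose $j,l<i$ and that $f_j,f_l$ agree on $Z_i$. Exchanging their values on $R_i$ gives a $j$-cut and an $l$-cut with the same total cost. Both must again be cheapest, so $f_j,f_l$ agree on $R_i$. Hence there are at most $3^h$ different sets $Z_j\cap R_i$ with $j<i$, which proves (A).

*(B) There is a list of paths from $u_i$ to $Z_i$, with repetitions allowed and inner nodes in $R_i$, such that $\lambda$ of them end at each node of $Z_i$ and at most $\lambda-r-1$ pass through any node of $R_i\setminus\{u_i\}$.*

Let $k=|Z_i|$, which we may assume positive, and fix $z\in Z_i$. Give $z$ capacity $2$, give the other nodes of $Z_i\cup R_i\setminus\{u_i\}$ capacity $1$, and leave the edges unrestricted. Consider flows from $u_i$ through $R_i$ to $Z_i$.

Suppose a set $T$ of these nodes, of capacity at most $k$, meets every path from $u_i$ through $R_i$ to $Z_i$. Then $T$ defines an $i$-cut whose zero set is the component of $u_i$ in $\Gamma-T$, a subset of $R_i\setminus T$. Minimality gives $|T|\ge k$, so $|T|=k$ and $z\notin T$. Thus $T$ meets $R_i$, and the new cut is cheaper than $f_i$, a contradiction.

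By the integral max-flow min-cut theorem there are $k+1$ paths with disjoint interiors, two ending at $z$ and one at each other node of $Z_i$. Combine these lists for all $z\in Z_i$, and repeat the result $\lambda/(k+1)$ times. Each node of $Z_i$ now ends $\lambda$ paths. Each inner node lies on at most $\lambda-\lambda/(k+1)\le\lambda-r-1$ of them. This proves (B).

**Step 3: routing.** For each node $z$ of $\Gamma$ we maintain a connected set $Y_z\ni z$, initially $\{z\}$. The *load* of a node is the number of these sets containing it. After stage $i$ the following will hold:

1. $u_j\in Y_z$ whenever $j\le i$ and $z\in Z_j$.
2. $Y_z=\{z\}$ unless $z\in Z_1\cup\dots\cup Z_i$.
3. The load is at most $(h+1)\lambda$ at $u_1,\dots,u_i$, and at most $\lambda$ elsewhere.

At stage $i$, first delete from each $Y_z$ all its nodes in $R_i$ other than $z$. Next, for each $x\in Y_z\cap Z_i$, add to $Y_z$ a path of (B) ending at $x$, using each entry of the list at most once. This is possible because $x$ has load at most $\lambda$. Finally, if $z\in R_i\cap(Z_1\cup\dots\cup Z_{i-1})$, add a path within $R_i$ from $z$ to $u_i$.

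We check that $Y_z$ stays connected. If the old set missed $Z_i$, then either it missed $R_i$ and is unchanged, or it lay within $R_i$ and has become $\{z\}$ or a path. Suppose it met $Z_i$. Then every component of its part outside $R_i$ meets $Z_i$, and is now joined to $u_i$. If also $z\in R_i$, then condition 2 for the previous stage shows that $z$ has been joined to $u_i$ too.

Nothing changes outside $R_i$. Each $z\in Z_i$ lies in $Y_z\cap Z_i$, so its set now contains $u_i$. Thus conditions 1 and 2 are maintained. By (A) and (B), a node of $R_i\setminus\{u_i\}$ has load at most $(\lambda-r-1)+r+1=\lambda$, where the last term counts its own set. The load at $u_i$ is at most $h\lambda+r+1\le(h+1)\lambda$. So condition 3 is maintained.

**Step 4: the gates.** Put $e(z)=\{z\}$ for $z\in V$. If $z$ subdivides an edge, let $e(z)$ be the pair of its ends. After stage $n$ define
$$W(x)=\bigcup\{e(z):x\in Y_z\}\qquad(x\in V).$$
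Then G1 holds with $w=2(h+1)\lambda$.

For $y\in V$, the union of the sets $Y_z$ with $y\in e(z)$ is connected in $\Gamma$, since each such $z$ equals $y$ or is adjacent to it. Its intersection with $V$ is therefore connected in $G$. This is G2.

Finally, take a path of $G$ from $u_i$ to $u_j$, where $j<i$, with at least two edges. Its subdivision has an inner node $z\in Z_i$. The set $e(z)$ contains an inner node of the original path, and $e(z)\subseteq W(u_i)$ by condition 1. This is G3. □
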